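# The optimal denominator for exact polynomial optimization based on Fritz John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f,g_1,\dots,g_m$ be real polynomials in $n$ variables, with $f$ non-negative on the set where all $g_j\ge0$. Mai [arXiv:2205.11797] certifies this modulo the Fritz John conditions. His denominator is a power of the multiplier $\lambda_0$, with a tower of exponentials as exponent. We ask which exponent is needed. We prove that $\max\{1,n-1\}$ suffices for all degrees and all $m$, with sums of squares free of the multipliers. This exponent is optimal for such certificates, and an exponent linear in $n$ is necessary for arbitrary ones. For the dual moment relaxations the exponent $2$ suffices, so a duality gap can persist at all large orders. Finally, a relaxation linear in nonnegative multipliers needs no additional variables and is exact under the Archimedean and Mangasarian–Fromovitz conditions.

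## 1 Introduction

**Polynomial optimization.** Given $f,g_1,\dots,g_m\in\mathbb R[x]$ with $x=(x_1,\dots,x_n)$, consider the problem
$$f^\star:=\inf_{x\in S(g)}f(x),\qquad S(g):=\{x\in\mathbb R^n: g_1(x)\ge0,\dots,g_m(x)\ge0\}.\tag{1}$$
Lasserre's hierarchy [6] approximates $f^\star$ by semidefinite programs, but may never reach it.

**Finite convergence.** Nie, Demmel and Sturmfels [16] and Demmel, Nie and Powers [4] obtain finite convergence by adding the gradient or Karush–Kuhn–Tucker (KKT) equations. Mai [10] adds the Fritz John equations, with multipliers $\lambda_0,\dots,\lambda_m$ as new variables, and bounds the order of exactness in [11]; see also [12]. Nie [14, 15] avoids new variables, but assumes that the constraints are nonsingular.

**Denominators.** When nothing is assumed about the singularities of the constraints, the relaxation of [11] represents $\lambda_0^e(f-\xi)$ instead of $f-\xi$. The exponent $e$ grows with the order. At the exact order of [11, Theorem 10], it is a tower of five exponentials evaluated at another such tower. Setting $\lambda_0=1$ in a homogeneous certificate turns $e$ into the degree in the multipliers of a KKT certificate. This suggests a question that does not seem to have been considered:

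> *Can the exponent $e$ be kept fixed while the order grows, and how small can it be?*

**Contribution.** Assume that the KKT conditions hold at some global minimizer, as in [4] and [11, Theorem 10].

1. The exponent $\max\{1,n-1\}$ always suffices, with sums of squares in $x$ alone (Theorems 1 and 2). For such certificates and $n\ge3$, the exponent $n-2$ does not suffice (Theorem 5).
2. Allow squares of any degree in the multipliers. An even exponent $e\le(n-5)/24$ can still fail at every order, with $m=2$ and $S(g)$ the unit ball (Theorem 6).
3. The moment relaxation is always exact with exponent $2$, using only moments quadratic in the multipliers (Theorem 3).

We also show that degree one in the multipliers suffices under the Archimedean and Mangasarian–Fromovitz conditions, under Mai's finite image assumption, or when $n\le2$ (Theorem 4). No KKT assumption is made there.

The upper bound is a Briançon–Skoda phenomenon [3]. On a resolution of the constraints, and away from finitely many values of $f$, the multiplier $\lambda_0$ is locally a linear combination of the Fritz John equations. We descend these local identities with the Koszul–Čech technique of Lipman–Teissier [7] and Ma–McDonald–R.G.–Schwede [9]. For $m=1$, this step is close to combining [3] with Teissier's idealistic Bertini theorem [20]. For the second lower bound, we construct a ring in which the arithmetic–geometric mean inequality fails, while low-degree squares cannot cancel.

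**Organization.** Section 2 collects the tools. Section 3 proves the representation, and Section 4 applies it to optimization. Section 5 proves the lower bounds.

## 2 Preliminaries

Throughout, $f,g_1,\dots,g_m$ lie in the space $\mathbb R_d[x]$ of polynomials of degree at most $d$, with $d\ge1$, and $f^\star$ is finite. Set $e_n:=\max\{1,n-1\}$.

### 2.1 First-order optimality conditions

Let $\bar\lambda=(\lambda_0,\dots,\lambda_m)$ and
$$h=(h_1,\dots,h_{n+m}):=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m\Big),\qquad h_{\rm FJ}:=(h,\,1-\|\bar\lambda\|^2).$$
Each $h_i$ is a linear form in $\bar\lambda$. The KKT conditions hold at $u\in S(g)$ if $h(u,\bar\lambda)=0$ for some $\bar\lambda\ge0$ with $\lambda_0=1$.

Let $\varphi^g$ be the $(n+m)\times m$ matrix obtained by placing $[\nabla g_1\cdots\nabla g_m]$ above $\operatorname{diag}(g)$. As in [11], $C(g)$ is the set of real points where its columns are linearly dependent. Likewise, $C^+(g)$ is the set where their convex hull contains $0$. Thus $C^+(g)\cap S(g)=\emptyset$ is the Mangasarian–Fromovitz condition on $S(g)$.

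### 2.2 Quadratic modules and ideals

For a tuple $G$ of polynomials, $Q_k(G)$ consists of the sums $\sigma_0+\sum\sigma_iG_i$ whose terms have degree at most $2k$, where the $\sigma_i$ are sums of squares in $\mathbb R[x]$. Set $Q(G):=\bigcup_kQ_k(G)$. We write $Q_k(G)[x,\bar\lambda]$ when the squares may involve $\bar\lambda$.

Let $\Pi g$ be the tuple of all products of distinct $g_j$. We always work in one of two settings:

- **(I)** $G=\Pi g$.
- **(II)** $G=g$ and $Q(g)$ is Archimedean, i.e., contains $R-\|x\|^2$ for some $R$.

Let $I_k(h_{\rm FJ})$ be the span of the multiples of entries of $h_{\rm FJ}$ of total degree at most $2k$. For $e\ge1$, set
$$J_{k,e}:=\Big\{\sum_{i}\psi_ih_i:\ \psi_i\text{ is homogeneous of degree }e-1\text{ in }\bar\lambda,\ \deg_x\psi_i\le2k-d\Big\}.$$

### 2.3 Known results

Let $b(n,d,s)$ be the tower of five exponentials from [8], as written in [11, Section 2.4].

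**Lemma 1.**

1. ([8]; [11, Lemma 1].) If $p=(p_1,\dots,p_s)\subset\mathbb R_d[x]$ and $S(p)=\emptyset$, then $-1\in Q_r(\Pi p)$ with $r=b(n,d,s+1)/2$.
2. ([18].) If $a$ vanishes at every zero in $S(p)$ of an ideal $\mathfrak c$, then $-a^{2N}\in Q(\Pi p)+\mathfrak c$ for some $N$. The tuple $p$ may be empty.
3. ([17].) If $Q(g)$ is Archimedean, it contains every polynomial positive on $S(g)$.
4. (Hermann; see [2, Section 3].) Let $K$ be a field. A solvable system of $s$ linear equations over $K[x]$, with coefficients of degree at most $d$, has a solution of degree at most $(2sd)^{2^n}$.
5. ([5].) For nonzero $a\in\mathbb C[x]$, there is a projective birational morphism $\pi:Y\to\mathbb C^n$, with $Y$ smooth, such that $\{a\circ\pi=0\}$ has simple normal crossings. Moreover, $\pi_*\mathcal O_Y=\mathcal O_{\mathbb C^n}$ and $R^q\pi_*\mathcal O_Y=0$ for $q>0$.

### 2.4 Representations modulo a polynomial in $f$

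The next lemma uses the square-root device of [16, 4].

**Lemma 2.** Assume that $f\ge0$ on $S(g)$. Let $P\in\mathbb R[t]$ be nonzero of degree at most $T$, where $T\ge1$. Then there is $r$ such that, for every $\varepsilon>0$,
$$f+\varepsilon=q+wP(f)\quad\text{for some } q\in Q_{r+dT}(G)\text{ and } w\in\mathbb R_{2r+2dT}[x].$$
In setting (I), one can take $r=b(n,d,m+2)/2$.

*Proof.* Choose $\eta>0$ such that $P$ has no root in $[-\eta,0)$. There are $r$ and $q_0,q_1\in Q_r(G)$ with
$$-1=q_0-(f+\eta)q_1.$$
In setting (I), apply Lemma 1(1) to $(g,-f-\eta)$. In setting (II), take $q_1=2/\eta$ and $q_0=1+2f/\eta$, and use Lemma 1(3).

We may assume $\varepsilon<\eta$. The ring $\mathbb R[t]/(P)$ is a product of local Artinian rings, in which a unit is a square whenever its residue is. At a negative real root of $P$, both $-(t+\varepsilon)$ and $-(t+\eta)$ are squares. In every other factor, $t+\varepsilon$ is a square. Hence there are $\alpha,\beta,\gamma\in\mathbb R[t]$ of degree less than $T$ such that
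$$t+\varepsilon=\alpha^2-\beta^2+w_1P,\qquad -(t+\eta)\beta^2=\gamma^2+w_2P,$$
where $\deg w_i<2T$. Substituting $t=f$ gives
$$f+\varepsilon=\alpha(f)^2+\beta(f)^2q_0+\gamma(f)^2q_1+\big(w_1(f)+w_2(f)q_1\big)P(f).\qquad\square$$

### 2.5 Stable ideals

In this subsection, $f$ and the $g_j$ may have coefficients in any field $K$ of characteristic zero. Call a radical ideal $\mathfrak a\subset K[x]$ *stable* if, for all $\psi\in K[x]^n$,
$$\psi\cdot\nabla g_j\in\mathfrak a+(g_j)\ \text{ for all } j\quad\Longrightarrow\quad\psi\cdot\nabla f\in\mathfrak a.$$

**Lemma 3.** Every stable ideal contains $P(f)$ for some monic $P\in K[t]$.

*Proof.* It suffices to show that $f$ is algebraic over $K$ modulo each minimal prime $\mathfrak p$ of $\mathfrak a$. Suppose it is not. Then some $K$-derivation of the fraction field of $K[x]/\mathfrak p$ does not annihilate $f$. Clearing denominators in its values at $x_1,\dots,x_n$ gives $\psi\in K[x]^n$ with $\psi\cdot\nabla\mathfrak p\subset\mathfrak p$ and $\psi\cdot\nabla f\notin\mathfrak p$.

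Choose $a\notin\mathfrak p$ that lies in all the other minimal primes and is divisible by every $g_j\notin\mathfrak p$. Then $a\psi\cdot\nabla g_j$ lies in $\mathfrak a$ if $g_j\in\mathfrak p$, and in $(g_j)$ otherwise. Stability gives $a\psi\cdot\nabla f\in\mathfrak p$, a contradiction. $\square$

A *chain* is a sequence $p_1,\dots,p_s\in K[x]$ in which each $p_i$ satisfies one of the following rules, with auxiliary polynomials depending on $i$:

- **(R)** $p_i^2=\sum_{l<i}a_lp_l$.
- **(D)** $p_i=\psi\cdot\nabla f$, where $\psi\cdot\nabla g_j=\phi_jg_j+\sum_{l<i}a_{jl}p_l$ for all $j$.

**Lemma 4.** There is $C=C(n,m,d)\ge d$ with the following property. Some chain ends with $P(f)$, where $P$ is monic, and its length, $\deg P$ and the degrees of all the polynomials involved are at most $C$.

*Proof.* Chains can be concatenated. By (R), their members form a radical ideal, and by (D) this ideal is stable. Lemma 3 therefore gives a chain ending with some $P(f)$.

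For fixed $C$, the existence of such a chain within the bound $C$ is a first-order property of the coefficients of $(f,g)$. Every $(f,g)$ over every field of characteristic zero has this property for some $C$. By the compactness theorem of first-order logic, one $C$ works for all of them. $\square$

### 2.6 Relaxations with a fixed denominator

For even $e\ge2$, let $\mathcal M_k:=Q_k(G)[x,\bar\lambda]+I_k(h_{\rm FJ})$ and
$$\rho_{k,e}:=\sup\{\xi:\lambda_0^e(f-\xi)\in\mathcal M_k\},$$
$$\tau_{k,e}:=\inf\{L(\lambda_0^ef):L\in\mathbb R_{2k}[x,\bar\lambda]^*,\ L\ge0\text{ on }\mathcal M_k,\ L(\lambda_0^e)=1\}.$$
This is the primal-dual pair of [11] with the exponent frozen.

We also use two smaller semidefinite programs. For any $e\ge1$, set
$$\rho^\circ_{k,e}:=\sup\{\xi:\lambda_0^e(f-\xi-q)\in J_{k,e}\text{ for some }q\in Q_k(G)\}.$$
Its semidefinite blocks are those of the hierarchy without multipliers.

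Next, consider linear functionals $L$ on the quadratic forms in $\bar\lambda$ with coefficients in $\mathbb R_{2k}[x]$. Let $\tau_k^\circ$ be the infimum of $L(\lambda_0^2f)$ subject to
$$L(\lambda_0^2)=1,\qquad L\ge0\text{ on squares and on }\lambda_0^2Q_k(G),\qquad L=0\text{ on }J_{k,2}.$$
Its moment matrix has size $(m+1)\binom{n+k}{n}$.

If the KKT conditions hold at a global minimizer, then evaluation at that point and its multipliers shows that all four values are at most $f^\star$. For even $e$, we also have
$$\rho^\circ_{k,e}\le\rho_{k+e/2,e},\qquad\tau^\circ_k\le\tau_{k+e/2,e}.\tag{2}$$
The first inequality is an inclusion of certificates. For the second, replace $L$ by $L(\lambda_0^{e-2}\,\cdot\,)$.

## 3 The representation with denominator $\lambda_0^{e_n}$

### 3.1 An identity modulo the Fritz John equations

**Lemma 5.** There is a nonzero $P\in\mathbb R[t]$ such that $\lambda_0^{e_n}P(f)$ lies in the ideal $(h)$.

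*Proof.* Write $e=e_n$. It suffices to find a monic $P$ over $\mathbb C$ and take real parts. Apply Lemma 1(5) to the product of the nonzero $g_j$. Let $E\subset Y$ be the resulting divisor, and regard polynomials as functions on $Y$.

Let $\Theta\subset\mathbb C$ consist of the critical values of $f$ on $Y$ and on all intersections of components of $E$. This set is finite by Sard's theorem. For $n\ge2$, only finitely many fibres of $\pi$ have dimension $n-1$, because each contains a component of the exceptional locus. Add to $\Theta$ the values of $f$ on these fibres. For $n=1$, the map $\pi$ is an isomorphism. In all cases,
$$\dim\pi^{-1}(u)\le e-1\quad\text{whenever } f(u)\notin\Theta.$$

*Step 1: local identities on $Y$.* Let $y\in Y$ with $f(y)\notin\Theta$. Let $y_1,\dots,y_l$ be local equations of the components of $E$ through $y$. Then $df,dy_1,\dots,dy_l$ are linearly independent at $y$. Hence there is a regular vector field $\theta$ near $y$ with $\theta f=1$ and all $\theta y_i=0$.

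Each nonzero $g_j$ is a unit times a monomial in the $y_i$. Thus $\theta g_j=\phi_jg_j$ with $\phi_j$ regular, for every $j$. By the chain rule,
$$\lambda_0=\sum_{i=1}^n(\theta x_i)\,h_i+\sum_{j=1}^m\phi_jh_{n+j}\quad\text{near }y.\tag{3}$$

*Step 2: a cover by $e$ affine sets.* Fix $u\in\mathbb C^n$ with $f(u)\notin\Theta$. Embed $Y$ in $\mathbb C^n\times\mathbb P^M$, and choose $e$ hyperplanes with no common point on $\pi^{-1}(u)$. By properness, they have no common point over some affine neighbourhood $U$ of $u$ disjoint from $f^{-1}(\Theta)$. Their complements $U_1,\dots,U_e$ in $\pi^{-1}(U)$ form an affine cover.

Membership in a submodule is a local property on an affine variety. So (3) gives $s_a\in\mathcal O(U_a)^{n+m}$ with $s_a\cdot h=\lambda_0$, for $a=1,\dots,e$.

*Step 3: descent.* Let $(\mathcal C^\bullet,\delta)$ be the alternating Čech complex of $\mathcal O_Y$ for this cover, augmented by $\mathcal C^{-1}:=\mathcal O(U)$. By Lemma 1(5), the sequence
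$$0\to\mathcal C^{-1}\to\mathcal C^0\to\dots\to\mathcal C^{e-1}\to0$$
is exact. Put $\mathcal C^q_l:=\mathcal C^q\otimes_{\mathbb C}\mathbb C[\bar\lambda]\otimes_{\mathbb C}\bigwedge^l\mathbb C^{n+m}$. Let $\partial:\mathcal C^q_l\to\mathcal C^q_{l-1}$ be contraction with $h$. Then $\partial^2=0$ and $\partial\delta=\delta\partial$.

Define $c_q\in\mathcal C^q_{q+1}$ by
$$c_{-1}:=\lambda_0^e,\qquad (c_q)_{a_0\dots a_q}:=\lambda_0^{e-1-q}\,s_{a_0}\wedge\dots\wedge s_{a_q}\quad(0\le q\le e-1).$$
Since $\partial s_a=\lambda_0$, we have $\partial c_q=\delta c_{q-1}$.

By descending induction, we construct $v_q\in\mathcal C^q_{q+2}$ with $\delta(c_q-\partial v_q)=0$. Take $v_{e-1}=0$. Given $v_q$ with $q\ge0$, exactness gives $v_{q-1}$ with $\delta v_{q-1}=c_q-\partial v_q$. Then
$$\delta(c_{q-1}-\partial v_{q-1})=\partial c_q-\partial(c_q-\partial v_q)=0.$$
Since $\delta$ is injective on $\mathcal C^{-1}$, we conclude that $\lambda_0^e=\partial v_{-1}\in(h)\,\mathcal O(U)[\bar\lambda]$.

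Thus $u$ is not a zero of the ideal $\{a\in\mathbb C[x]:a\lambda_0^e\in(h)\}$. All zeros of this ideal therefore lie in $f^{-1}(\Theta)$. By the Nullstellensatz, it contains a power of $\prod_{t\in\Theta}(f-t)$. $\square$

### 3.2 The representation

Set
$$s:=\binom{m+e_n}{e_n},\qquad D:=(2sd)^{2^n},\qquad T:=s(D+d+1)^n.$$
Our first main result is the following.

**Theorem 1.** Assume that $f\ge0$ on $S(g)$. There is $k$ such that, for every $\varepsilon>0$, some $q\in Q_k(G)\subset\mathbb R[x]$ satisfies
$$\lambda_0^{e_n}(f+\varepsilon-q)\in J_{k,e_n}.$$
In setting (I), one can take
$$k=\tfrac12\,b(n,d,m+2)+2dT.\tag{4}$$

*Proof.* Write $e=e_n$. Since $f-t$ divides $P(f)-P(t)$, Lemma 5 shows that
$$\lambda_0^e=\sum_i\psi_ih_i+(f-t)\omega$$
is solvable over $\mathbb R(t)[x]$, with $\psi_i$ and $\omega$ forms in $\bar\lambda$ of degrees $e-1$ and $e$. This is a system of $s$ linear equations. By Lemma 1(4), it has a solution of degree at most $D$ in $x$.

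Comparing coefficients in $x$ gives at most $T$ linear equations over $\mathbb R(t)$. Their matrix has entries of degree at most one in $t$, and their right-hand sides are constant. Cramer's rule yields a new nonzero $P$ and an identity
$$P(t)\lambda_0^e=\sum_i\psi_ih_i+(f-t)\omega,$$
in which $P$ and the $\psi_i$ are polynomial in $t$ of degree at most $T$.

Substitute $t=f$. Since $D+dT\le2dT-d$, we get $\lambda_0^eP(f)\in J_{dT,e}$. Lemma 2 now gives
$$\lambda_0^e(f+\varepsilon-q)=w\lambda_0^eP(f)\in J_{r+2dT,e}.\qquad\square$$

## 4 Exact polynomial optimization with bounded degree in the multipliers

### 4.1 The case of sum-of-squares relaxations

**Theorem 2.** Assume that the KKT conditions hold at a global minimizer of (1), and let $e\ge e_n$. Then $\rho^\circ_{k,e}=f^\star$ for all large $k$. If $e$ is even, then also $\rho_{k+e/2,e}=f^\star$. In setting (I), the order (4) suffices.

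*Proof.* Apply Theorem 1 to $f-f^\star$, multiply by $\lambda_0^{e-e_n}$, and use (2). $\square$

**Remark 1.** Setting $\lambda_0=1$ shows that the hierarchy of [4] remains exact when its squares contain no multipliers and its ideal part has degree at most $e_n$ in them.

### 4.2 The case of moment relaxations

**Theorem 3.** Assume that the KKT conditions hold at a global minimizer of (1). Then there is $k_0$ such that
$$\tau_k^\circ=\tau_{k+e/2,e}=f^\star\qquad\text{for all }k\ge k_0\text{ and all even }e\ge2.$$
In setting (I), $k_0$ depends only on $n$, $m$ and $d$.

*Proof.* We may assume $f^\star=0$. Take $C$, $P$ and the chain $p_1,\dots,p_s$ from Lemma 4. Take $r$ from Lemma 2 with $T=C$, and let $k\ge k_0:=2C^2+2r+2dC$.

Let $L$ be feasible for $\tau_k^\circ$. We suppress the homogenizing variable $\lambda_0$ from the notation. The Cauchy–Schwarz inequality gives, for $u,v\in\mathbb R_k[x]$,
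$$L(u^2)=0\quad\Longrightarrow\quad L(uv)=L(\lambda_juv)=0\ \text{ for all } j.\tag{5}$$

We show by induction on $i$ that $L(p_i^2v^2)=0$ for all $v\in\mathbb R[x]$ of degree at most $k-2Ci$. Under rule (R),
$$p_i^2v^2=\sum_{l<i}(p_la_lv)\,v.$$
Under rule (D), we have $p_i=\sum_a\psi_ah_a+\sum_j\phi_jh_{n+j}+\sum_{j,\,l<i}\lambda_ja_{jl}p_l$. Hence
$$p_i^2v^2\equiv\sum_{j,\,l<i}\lambda_j\,(p_la_{jl}v)\,(p_iv)\pmod{J_{k,2}}.$$
The polynomials $a_lv$ and $a_{jl}v$ have degree at most $k-2Cl$. In both cases, the induction hypothesis and (5) show that $L$ vanishes on every summand.

Taking $i=s$ and $v=1$ gives $L(P(f)^2)=0$. By Lemma 2 and (5), $L(f)+\varepsilon=L(q)\ge0$ for every $\varepsilon>0$. Thus $\tau_k^\circ\ge f^\star$, and (2) completes the proof. $\square$

### 4.3 The case of nonnegative multipliers

Let $\rho_k^+$ be the supremum of the numbers $\xi$ for which there are $\psi\in\mathbb R_{2k}[x]^n$ and $\phi_j\in\mathbb R_{2k}[x]$ with
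$$f-\xi-\psi\cdot\nabla f\in Q_k(G),\qquad\psi\cdot\nabla g_j-\phi_jg_j\in Q_k(g)\quad(j=1,\dots,m).\tag{6}$$
These conditions come from comparing coefficients in a KKT certificate that is affine in nonnegative multipliers. They define a semidefinite program involving polynomials in $x$ alone. The same comparison shows that $\rho^\circ_{k,1}\le\rho_k^+$.

**Theorem 4.** Assume that (1) has a global minimizer. Then $\rho_k^+\le f^\star$ for every $k$. Equality holds for all large $k$ in each of the following cases:

1. $n\le2$.
2. $f(C(g))$ is finite, or $G=\Pi g$ and $f(C(g)\cap S(g))$ is finite.
3. $Q(g)$ is Archimedean and $C^+(g)\cap S(g)=\emptyset$.

*Proof.* Suppose (6) holds, and let $x(t)$ be the trajectory of $\psi$ starting at a minimizer $u$. Then $y(t):=g(x(t))$ solves a linear system $y'=B(t)y+\beta(t)$, where $\beta$ and the off-diagonal entries of $B$ are nonnegative. Such a system preserves the nonnegative orthant. So $x(t)\in S(g)$ for small $t\ge0$, and hence $\psi(u)\cdot\nabla f(u)\ge0$. Evaluating (6) at $u$ gives $\xi\le f^\star$.

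Case 1 now follows from Theorem 1, since $e_n=1$.

For the other cases, let
$$\mathcal D:=\{\psi\in\mathbb R[x]^n:\psi\cdot\nabla g_j\in Q(g)+(g_j)\text{ for all }j\},\qquad M:=Q(G)+\mathcal D\cdot\nabla f.$$
Both sets are closed under addition and under multiplication by squares. The identity $4w=(w+1)^2-(w-1)^2$ shows that $\mathfrak s:=M\cap(-M)$ is an ideal.

It suffices to find $P\ne0$ with $P(f)\in\mathfrak s$. Indeed, the same identity and Lemma 2 then represent $f-f^\star+\varepsilon$ in $M$, with degrees bounded independently of $\varepsilon$.

*Case 2.* Let $\Delta$ be a maximal minor of the $(n+m)\times(m+1)$ coefficient matrix of the linear forms $h_i$. By Cramer's rule, $\lambda_0\Delta$ is an $\mathbb R[x]$-linear combination of the $h_i$. Hence $\Delta\in\mathfrak s$.

At a common real zero $u$ of these minors, $h(u,\bar\lambda)=0$ for some $\bar\lambda\ne0$. If $\lambda_0=0$, then $u\in C(g)$. Otherwise $f(u)$ is a root of the polynomial in Lemma 5. So $f$ takes finitely many values on these zeros, or on those in $S(g)$ under the second hypothesis. Lemma 1(2) gives $-P_1(f)^{2N}\in M$ for some $P_1\neq0$, as required.

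*Case 3.* At each point of $S(g)$, separation gives $(\nu,\phi)\in\mathbb R^{n+m}$ with $\nu\cdot\nabla g_j+\phi_jg_j>1$ for all $j$. These conditions are open and convex, and $S(g)$ is compact. A partition of unity and the Weierstrass theorem give polynomial $\nu,\phi$ that satisfy them on all of $S(g)$. By Lemma 1(3), for some $c>0$,
$$\nu\cdot\nabla g_j-1\in Q(g)+(g_j),\qquad c-\nu\cdot\nabla f\in Q(g).$$

We claim that $\sqrt{\mathfrak s}$ is stable. Let $\psi\cdot\nabla g_j\equiv p_j \pmod{g_j}$ with $p_j\in\sqrt{\mathfrak s}$. Set
$$w:=\psi\cdot\nabla f,\qquad\sigma:=c^2\sum_jp_j^2,\qquad\psi':=(w^2+\sigma)\nu-2cw\psi.$$
Each $w^2+\sigma-2cwp_j$ is a sum of squares, so $\psi'\in\mathcal D$. Therefore
$$c(\sigma-w^2)=\psi'\cdot\nabla f+(w^2+\sigma)(c-\nu\cdot\nabla f)\in M.$$
Multiplying by the sum of squares $\sum_{i<N}\sigma^iw^{2(N-1-i)}$ gives $\sigma^N-w^{2N}\in M$. For large $N$ we have $\sigma^N\in\mathfrak s$, so $w^{2N}\in\mathfrak s$. This proves the claim, and Lemma 3 provides $P$. $\square$

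**Remark 2.** Araújo et al. [1] treat multipliers as linear functionals in noncommutative optimization, and show that a weak form of the resulting conditions needs no constraint qualification. The inequality $\rho_k^+\le f^\star$ is a commutative counterpart of their idea. The new part of Theorem 4 is exactness.

Validity without a constraint qualification is lost in degree two. For $f=x$ and $g_1=x^3$, the field $\psi=x$ certifies $f^\star=0$. But $\lambda_0^2\in(h)$, so $\rho^\circ_{k,2}=+\infty$ for large $k$.

## 5 Lower bounds for the exponent

We take $G=\Pi g$. Both examples contain a ball constraint, so they also apply to setting (II).

**Lemma 6.** Let $\mathcal E$ be a finite-dimensional space of analytic functions on $\mathbb R^l$. Let $w_1,\dots,w_s$ be polynomials that are all positive at some common point. Then the cone of sums $\sum_iw_i\sigma_i$, where each $\sigma_i$ is a sum of squares of elements of $\mathcal E$, is closed in its span.

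*Proof.* Integrate a convergent sequence over a small ball on which all $w_i$ are positive. This bounds the Gram matrices of the $\sigma_i$, so a subsequence of them converges. $\square$

### 5.1 The case of squares without multipliers

**Theorem 5.** For every $n\ge3$, there is a problem (1) with $m=3$ such that the KKT conditions hold at a global minimizer and $\rho^\circ_{k,e}<f^\star$ for all $k$ and all $e\le n-2$.

*Proof.* Let $p=n-1$, and name the variables $z,x_1,\dots,x_p$. With $w:=(x_1\cdots x_p)^2$, take
$$f=z(1-z),\qquad g_1=z^3,\qquad g_2=1-z^2-\|x\|^2,\qquad g_3=\sum_{i=1}^px_i^{2p}-zw.$$
Then $f^\star=0$. The KKT conditions hold at the minimizer $(1,0)$, where $\nabla f=\frac12\nabla g_2$.

We claim that, for $a\in\mathbb R[z,x]$,
$$\lambda_0^{p-1}a\in(h)\quad\Longrightarrow\quad a(z,0)=0.\tag{7}$$
Substitute $\bar\lambda=(w,0,0,-f'(z))$. The entry of $h$ corresponding to $\partial_z$ becomes zero. By Euler's identity, all other entries fall in the ideal $\mathfrak j:=(\partial_{x_1}g_3,\dots,\partial_{x_p}g_3)$. This ideal is homogeneous in $x$, so $a(z,0)w^{p-1}\in\mathfrak j$.

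At $z=0$, the ideal specializes to $(x_1^{2p-1},\dots,x_p^{2p-1})$, which does not contain $w^{p-1}=\prod_ix_i^{2p-2}$. For small $z$ the generators remain a regular sequence, so each graded piece of the specialized ideal has constant dimension. By semicontinuity of rank, $w^{p-1}$ stays outside this ideal. Hence $a(z,0)=0$ for small $z$, which proves (7).

Suppose $\rho^\circ_{k,e}=0$ with $e\le p-1$. By (7), $z(1-z)+\varepsilon\in Q_k(\Pi(z^3,1-z^2))$ for every $\varepsilon>0$. Lemma 6 gives sums of squares $\sigma_i\in\mathbb R[z]$ with
$$z(1-z)=\sigma_0+(1-z^2)\sigma_1+z^3\big(\sigma_2+(1-z^2)\sigma_3\big).$$
We conclude as in Stengle's example [19]. Evaluation at zero gives $\sigma_0(0)=\sigma_1(0)=0$, so $z^2$ divides the right-hand side, a contradiction. $\square$

### 5.2 The case of arbitrary squares

**Theorem 6.** Let $e\ge2$ be even and $n\ge24e+5$. There is a problem (1) with $m=2$ such that $S(g)$ is the unit ball, the KKT conditions hold at every global minimizer, and $\rho_{k,e}<f^\star$ for every $k$.

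*Proof.* Let $p:=12e+1$. We use the variables $z\in\mathbb R^3$ and $X=(x,y)\in\mathbb R^p\times\mathbb R^p$. Any further variables enter only the ball constraint, and are set to zero below.

*Step 1: the problem.* Let $\mathbf u_i$ be the unit vectors of $\mathbb Z^p$, with indices modulo $p$, and let $\mathbf 1$ be their sum. Define
$$a_0:=(\mathbf 1,\mathbf 1),\qquad a_i:=(p\mathbf u_i,\ \mathbf 1+\mathbf u_i-\mathbf u_{i+1})\quad(1\le i\le p),\qquad\kappa:=\sum_{i=1}^pX^{2a_i}.$$
Note that $\sum_{i=1}^pa_i=pa_0$. Take
$$f=z_1^4z_2^2+z_1^2z_2^4+z_3^6-3z_1^2z_2^2z_3^2,\qquad g_1=1-\|z\|^2-\|X\|^2,\qquad g_2=(1+f)\kappa-pX^{2a_0}.$$
Here $f$ is Motzkin's form [13], which is nonnegative but not a sum of squares. By the arithmetic–geometric mean inequality, $g_2\ge0$ everywhere. So $S(g)$ is the unit ball, $f^\star=0$, and $\nabla f=0$ at every minimizer.

*Step 2: a grading.* Let $\Lambda\subset\mathbb Z^{2p}$ be generated by the vectors $a_i-a_0$. The first $p-1$ of them suffice, and their $y$-parts form a basis of $\{v\in\mathbb Z^p:\sum v_i=0\}$. It follows that $\Gamma:=\mathbb Z^{2p}/\Lambda$ is torsion-free.

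The degrees in $x$ and in $y$ vanish on $\Lambda$, so they are defined on $\Gamma$. Order $\Gamma$ lexicographically by $x$-degree, then $y$-degree, then the coordinates in some basis. Every variable $X_l$ has a positive class.

Call $a\in\mathbb N^{2p}$ *short* if its $x$-degree is at most $2ep$. Let $a,b$ be short and in the same class. The $x$-coordinates of $b-a$ are all congruent modulo $p$, and their absolute values sum to at most $4ep$. So one of them lies in $[-4e,4e]$. Denote its value by $\chi(a,b)$; this is well defined because $8e<p$. For short $a,b,c$ in one class,
$$\chi(a,b)+\chi(b,c)=\chi(a,c),\tag{8}$$
because the two sides are congruent modulo $p$ and differ by at most $12e<p$.

*Step 3: a ring.* Let $A$ be the ring of real analytic functions of $z\in\mathbb R^3$, and let $\gamma:=\sqrt{1+f}$, a unit of $A$. Consider the $A$-span in $A[X]$ of

- the monomials $X^a$ with $a$ not short;
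- the binomials $\gamma^{\chi(a,b)}X^a-X^b$ with $a,b$ short and in the same class.

This span is an ideal, since $\chi(a,b)$ depends only on $b-a$. The quotient ring $B$ is graded by $\Gamma$. By (8), the component of a class containing a short $a$ is a free $A$-module with basis $X^a$. All other components are zero.

In $B$ we have $\gamma^2X^{2a_i}=X^{2a_0}$. The same relation holds for the monomials obtained by removing a common factor $X_l$ from both sides. Hence, in $B$,
$$\kappa=p\gamma^{-2}X^{2a_0},\qquad g_2=0,\qquad\frac{\partial g_2}{\partial X_l}=2\Big(\sum_{i=1}^pa_{il}-p\Big)\frac{X^{2a_0}}{X_l}=0.\tag{9}$$
Here derivatives and quotients of monomials are taken before passing to $B$.

Since $\kappa^{e+1}=0$, the binomial series defines $\omega:=(1+\kappa^2)^{-1/2}\in B$. Let $\Phi:\mathbb R[z,X,\bar\lambda]\to B$ be the homomorphism that fixes $z,X$ and sends $\bar\lambda$ to $(\kappa\omega,0,\omega)$. By (9) and the identity $\nabla_zg_2=\kappa\nabla_z f$, the map $\Phi$ annihilates $g_2$ and every entry of $h_{\rm FJ}$.

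*Step 4: lowest terms.* Suppose $\rho_{k,e}=0$. Then $\lambda_0^e(f+\varepsilon)\in\mathcal M_k$ for arbitrarily small $\varepsilon\ge0$. Applying $\Phi$ gives
$$(p\gamma^{-2})^e(f+\varepsilon)X^{2ea_0}=\sum_is_i^2+g_1\sum_it_i^2,\qquad s_i,t_i\in\Phi(\mathbb R_k[z,X,\bar\lambda]).\tag{10}$$
The left-hand side is nonzero, because $2ea_0$ is short.

Let $[a]$, with $a$ short, be the least class in which some $s_i$ or $t_i$ has a nonzero component. Write the components in this class as $\alpha_iX^a$ and $\beta_iX^a$. Every class on the right of (10) is at least $[2a]$. So $[2a]\le[2ea_0]$, and $2a$ is short. The component of the right-hand side in the class $[2a]$ is
$$\Big(\sum_i\alpha_i^2+(1-\|z\|^2)\sum_i\beta_i^2\Big)X^{2a}.$$
It is nonzero, since the analytic functions $\alpha_i,\beta_i$ do not all vanish on the open unit ball. Hence $[2a]=[2ea_0]$. As $\Gamma$ is torsion-free, we may take $a=ea_0$, and
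$$(p\gamma^{-2})^e(f+\varepsilon)=\sum_i\alpha_i^2+(1-\|z\|^2)\sum_i\beta_i^2.$$

The $\alpha_i,\beta_i$ lie in a finite-dimensional subspace of $A$ that does not depend on $\varepsilon$. By Lemma 6, such an identity also holds with $\varepsilon=0$. Its Taylor terms of lowest degree at $z=0$ express Motzkin's form as a sum of squares, a contradiction. $\square$

**Remark 3.** For the problem of Theorem 6, Theorem 3 gives $\rho_{k,e}<f^\star=\tau_{k,e}$ for all large $k$. This duality gap persists although $x$ and $\bar\lambda$ are both explicitly bounded.

**Remark 4.** For $n\ge2$, Theorems 2 and 6 show that the least even exponent that works for $\rho_{k,e}$ on all problems with a KKT minimizer exceeds $(n-5)/24$ and is at most $n$. We have not determined the best constant. Homogenizing a KKT certificate gives a certificate for $\rho_{k,e}$. So the degree in the multipliers required by the sum-of-squares hierarchy of [4] is also of exact order $n$.
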